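\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hl}{\hat\lambda}

\title{Approximating dynamic multi-commodity flows with free storage\\ in almost linear time on networks of bounded treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study minimum-cost multi-commodity flows over time in which every commodity has its own origin, destination, release time and deadline. Capacities, costs and transit times may vary with time, the costs are common to all commodities, and storage at nodes is free and unlimited. Let $N$ be the size of the time-expanded network plus the number of commodities. Known approximation schemes take time quadratic in $N$ in the worst case, and so does a single Sinkhorn sweep. We give a deterministic scheme that respects all time windows exactly, exceeds the capacities and the cost budget by a factor of at most $1+\eps$, and runs in time $N^{1+o(1)}D\poly(\eps^{-1}\log U)$. Here $U$ bounds the input numbers and $D$ is the depth of a given elimination forest of the physical network. For $n$ nodes one can always take $D=n$. For planar networks $D=O(\sqrt n)$, and for bounded treewidth the running time is almost linear. The main step routes all commodities that pass through one node, at whatever times, by single-commodity flow problems of nearly linear total size. For arbitrary networks with unit transit times and a common deadline $T$, the same step gives a randomized scheme with running time $T^{1+o(1)}n^{2.85}\poly(\eps^{-1}\log U)$. Under the $k$-cycle hypothesis, the exponent of $D$ cannot be lowered in general and the storage assumption cannot be dropped.
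\end{abstract}

\noindent\emph{Key words:} Dynamic network flow; Multi-commodity network flow; Time windows; Approximation schemes; Treewidth; Traffic routing

\noindent\emph{MSC subject classification:} 90C35, 90B10, 68W25, 68Q25

\section{Introduction.}

Central routing of road traffic, freight or data must serve many users who differ in where they start, where they are going, when they are ready and when they must arrive. The standard model is a multi-commodity flow on a time-expanded network \cite{FF}. Both the network and the set of commodities grow as the time discretization is refined, so the way in which these two sizes enter the running time decides which problems can be solved.

Haasler, Ringh, Chen and Karlsson \cite{HRCK} approach this problem through multi-marginal optimal transport, with the aim of handling very many commodities. They use the graph structure of the problem to carry out one Sinkhorn sweep in time proportional, for bounded degrees, to the size of the time-expanded network \emph{times} the number of commodities. Commodities with the same destination and the same deadline can be merged, but individual time windows prevent this.

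The same product appears in the best worst-case bounds. On a directed graph with $m$ arcs, a $k$-commodity flow can be approximated within $1+\eps$ by about $k$ minimum-cost flow computations \cite{GKh,Rad}, and hence in time $km^{1+o(1)}$ for fixed $\eps$ \cite{CKL,vdB}; see \cite{CGS,Kol} for recent improvements and extensions. Methods based on shortest paths \cite{GK,Mad} depend less on $k$, but take at least the number of arcs times the number of nodes, which is again quadratic in the horizon. A running time close to $m+k$ is known for undirected graphs with a large constant approximation factor \cite{HHL}, whereas time-expanded networks are directed. Condensing time \cite{FS} gives smaller networks, but it assumes constant data and relaxes the deadline.

In this paper we replace the product by a sum, at the price of a factor that depends only on the physical network. Let $N$ be the size of the time-expanded network plus the number of origin--destination commodities. Assume that the costs are common to all commodities and that storage at nodes is free and unlimited. Theorem~\ref{thm:main} computes a flow that respects all time windows and is within $1+\eps$ of the capacities and the budget. For fixed $\eps$ and polynomially bounded data it takes time $N^{1+o(1)}D$, where $D$ is the depth of an elimination forest of the physical network. On a planar road network with $n$ junctions, $T$ time steps and $nT$ commodities, this is about $n^{3/2}T$, compared with $n^2T^2$ for the methods above or for one Sinkhorn sweep. For bounded treewidth the time is almost linear. Note that the time-expanded network itself has no small separators, since already the expansion of a path contains a large grid.

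For dense networks with free storage, unit transit times and a common deadline, merging commodities by destination gives a running time of about $Tn^3$. Theorem~\ref{thm:dense} lowers this to about $Tn^{2.85}$. To our knowledge it is the first bound for this problem that is almost linear in $T$ and subcubic in $n$.

Both results rest on one procedure, which routes all commodities that visit a given node. They leave this node at different times and therefore do not form a single commodity. We bisect the departure times and use the dual variables of a minimum-cost flow to divide the time-expanded network between the two halves, so that each arc takes part in only polylogarithmically many subproblems for fixed $\eps$. The closest precedents that we know are Thorup's divide-and-conquer computation of approximate distances from a directed path \cite{Tho}, which has no capacities, and parametric maximum flow \cite{GGT}, which has no costs. The surrounding steps adapt known ideas: geometric growth of trial flows \cite{AKR}, exponential prices \cite{AAP}, removal of congestion by multiplicative weights \cite{PST,HHL}, flows defined by path counts \cite{Coh,HHS,HJL}, and sampling nodes to hit long paths \cite{UY}.

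Section~\ref{sec:background} fixes the model and the tools. Section~\ref{sec:hub} treats flows through one node, and Section~\ref{sec:scheme} builds the approximation scheme from it. Section~\ref{sec:dense} deals with dense networks.

\section{Background.}\label{sec:background}

All input numbers are nonnegative integers bounded by $U\ge2$, and $\log$ has base two. The notation $\tO(\cdot)$ hides factors that are polynomial in $\eps^{-1}\log(NU)$. In the proofs we assume that $1/\eps$ is an integer and that $\eps\le1/20$.

\subsection{Dynamic multi-commodity flows.}

The \emph{physical network} $\cN=(\cV,\cE)$ is a directed graph without loops on $n$ nodes. An \emph{event} is a pair $(v,t)$ of a node and a time. The input lists $M$ \emph{timed arcs}. A timed arc $e$ leads from an event $(u,t)$ to an event $(v,t')$, where $(u,v)\in\cE$ and $t\le t'$, and it has a capacity $d_e\ge1$ and a cost $c_e\ge0$. We assume that every edge carries a timed arc. The input also lists $L$ commodities. Commodity $j$ has an origin event $o_j$, a destination event $g_j$ and a demand $r_j\ge1$. The times of $o_j$ and $g_j$ are its release time and its deadline. We put $N=M+L+n$.

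The \emph{time-expanded network} consists of the events that occur in the input, the timed arcs, and a \emph{holdover arc} from each event to the next event at the same node. Holdover arcs have zero cost and infinite capacity. This network has size $O(N)$. Since it is given explicitly, the hardness results for horizons written in binary \cite{HHSk} do not apply.

A \emph{route} of commodity $j$ is a walk from $o_j$ to $g_j$. A \emph{flow} $F$ assigns nonnegative amounts to finitely many walks. We write $|F|$ for their sum, $x_j(F)$ for the amount on routes of commodity $j$, and $f_e(F)$ for the load on the timed arc $e$, counted with multiplicity. \emph{Lengths} $\lambda\ge0$ are always zero on holdover arcs. The length of a walk $p$ is $\lambda(p)$, and $\lambda(F)=\sum_e\lambda_ef_e(F)$. A flow is \emph{admissible} if $f(F)\le d$ and none of its walks repeats a timed arc.

Given positive integers $Q$ and $B$, the problem is to find a flow on routes with
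\begin{equation}\label{eq:P}
|F|=Q,\qquad x(F)\le r,\qquad f(F)\le d,\qquad c(F)\le B .
\end{equation}
For $Q=\sum_jr_j$ this is the budget form of the minimum-cost problem, and for $c=0$ it is the decision form of maximum throughput. An \emph{$\eps$-solution} is a flow on routes with
\begin{equation}\label{eq:Peps}
|F|\ge Q-\eps,\qquad x(F)\le r,\qquad f(F)\le(1+\eps)d,\qquad c(F)\le(1+\eps)B .
\end{equation}
If $Q=\sum_jr_j$, then an $\eps$-solution has $x_j\ge(1-\eps)r_j$. Rescaling each commodity then meets all demands exactly, with a factor $1+O(\eps)$ in the capacities and the cost.

A part of a route that leaves a node and returns to it can be replaced by waiting. Thus, if \eqref{eq:P} is feasible, it has a solution $F^*$ whose routes never return to a node. This solution is admissible. Taking a basic solution, we may assume that it has at most $M+L+2$ routes.

\subsection{Elimination forests.}

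An \emph{elimination forest} of $\cN$ is a rooted forest on $\cV$ in which the two ends of every edge of $\cN$ are an ancestor and a descendant. Its \emph{depth} $D$ is the largest number of nodes on a path from a root to a leaf. Let $\cV_z$ consist of $z$ and its descendants. Every connected set of nodes contains an ancestor of all its other nodes. Hence every route belongs to one of the families
\[
\cR_z=\{\text{routes that visit $z$ and stay within $\cV_z$}\},\qquad z\in\cV .
\]
A chain through all nodes has depth $n$. Removing separators recursively gives, in nearly linear time, depth $O(\sqrt n)$ for planar networks \cite{LT} and depth $O(w\log n)$ from a tree decomposition of width $w\ge1$ \cite{BGHK}.

\subsection{Single-commodity flows.}

We use the following theorem of van den Brand et al.\ \cite{vdB}. On a graph with $m$ arcs, with integer capacities and demands bounded by $U'$ and integer costs bounded by $C'$ in absolute value, an exact integral minimum-cost flow can be computed deterministically in time $m^{1+o(1)}\log U'\log C'$. We need it in primal--dual form.

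\begin{lemma}\label{lem:single}
Let $H$ be a subgraph of the time-expanded network and $S$ a set of its events. Let integer amounts $\rho_j$ be requested at events $g_j$ of $H$, and let $\gamma$ be a positive integer. Let $\Lambda$ and the lengths $\hl_e$ of the timed arcs be positive multiples of a common unit. One can compute an integral acyclic flow from $S$ with loads at most $\gamma d$ that delivers amounts $s_j\le\rho_j$, together with a potential $\psi$ on the events and lengths $y\ge0$, such that
\begin{enumerate}
\item[(a)] $\psi\le0$ on $S$, and $\psi(g_j)=\Lambda$ whenever $s_j<\rho_j$;
\item[(b)] $\psi(\nu')-\psi(\nu)\le\hl(p)+y(p)$ for every walk $p$ from $\nu$ to $\nu'$ in $H$;
\item[(c)] $\gamma\sum_ed_ey_e\le\Lambda\sum_js_j$;
\item[(d)] in every path decomposition of the flow, all paths have $\hl$-length at most $\Lambda$.
\end{enumerate}
If all numbers have $\tO(1)$ bits, the time is $N^{o(1)}\tO(1)$ per event, arc and request.
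\end{lemma}

\begin{proof}
Add a root, with uncapacitated arcs of cost $0$ to $S$ and uncapacitated \emph{bypass} arcs of cost $\Lambda$ to all events. Compute a minimum-cost flow from the root that meets all requests, with costs $\hl$ and capacities $\gamma d$. It is acyclic because every cycle contains a timed arc. Let $s_j$ be the part of $\rho_j$ that does not arrive by a bypass. We may assume that flow on a bypass ends at the head of that bypass, since otherwise it can be moved to the bypass into its final event.

Let $\psi$ be the distance from the root in the residual graph. To compute it, send one unit from the root to every event over uncapacitated residual arcs at minimum cost. The support of this second flow reaches all events and consists of tight arcs.

For a timed arc $e=(\nu,\nu')$ put $y_e=\max(0,\psi(\nu')-\psi(\nu)-\hl_e)$. Properties (a) and (b), and the bound $\psi\le\Lambda$, follow from the optimality conditions. These conditions also show that $y_e>0$ only on saturated arcs, and that $\hl(p)+y(p)$ equals the value of $\psi$ at the end of $p$ for every flow path $p$ from $S$. This gives (d), and summing $y(p)\le\Lambda$ over the flow paths gives (c).
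\end{proof}

For any integers $0\le s_j'\le s_j$, one more flow computation extracts a part of this flow that delivers exactly $s'$. That part still satisfies (d).

\subsection{Multiplicative weights.}

Let $b^1,\dots,b^I\in[0,W]^{M+1}$, and let $\mu^i$ be the probability vector proportional to $\exp\big(\frac{\eps}{W}\sum_{i'<i}b^{i'}\big)$, taken elementwise. If $\langle\mu^i,b^i\rangle\le\beta$ for all $i$, then
\begin{equation}\label{eq:mwu}
\max_e\ \frac1I\sum_{i=1}^Ib^i_e\le(1+\eps)\beta+\frac{W\ln(M+1)}{\eps I}.
\end{equation}
Indeed, the sum of the unnormalized weights grows by a factor of at most $\exp((1+\eps)\eps\beta/W)$ in each step; see \cite{AHK,PST}.

\section{Dynamic flows through one node.}\label{sec:hub}

Throughout this section we fix a node $z$, called the \emph{hub}, and a set $\cV_z\ni z$ of nodes. Let $H$ be the part of the time-expanded network that lies over $\cV_z$, and let $z_1,\dots,z_K$ be the events at $z$ in chronological order. Let $N_z$ be the size of $H$ plus the number of commodities with both ends in $H$. The flows constructed here have nearly optimal length, but may exceed the capacities by a factor $\tO(1)$. This factor is removed in Section~\ref{sec:scheme}.

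\subsection{Departures at prescribed times.}

A \emph{request} $(i_j,g_j,\rho_j)$ asks for an integer amount $\rho_j$ to be sent from $z_{i_j}$ to the event $g_j$. Since flow can wait at the hub, it may leave from any $z_i$ with $i\ge i_j$. Thus all requests with $i_j\le\tau$ can be treated as one commodity with sources $z_\tau,\dots,z_K$. We do this for the median $\tau$ and recurse on both sides. The difficulty is that both recursive calls appear to need all of $H$.

Let lengths $\lambda$, a tolerance $\Delta>0$, a positive integer $\gamma$ and an integer $0\le k\le1/\eps+1$ be given. Define
\[
\Lambda=(k+4)\Delta,\qquad \hl_e=\frac{\Delta}{M}\Big(\Big\lfloor\frac{M\lambda_e}{\Delta}\Big\rfloor+1\Big)\quad\text{for timed arcs } e,
\]
and delete the arcs with $\hl_e>\Lambda$. Note that $\Lambda/\Delta\le2/\eps$. Each call of Algorithm~\ref{alg:split} works on a set $X$ of events and holds an interval $[\varphi^-(\nu),\varphi^+(\nu)]$ for each $\nu\in X$. The potential splits this interval between the two recursive calls, and an event is dropped when its interval becomes short. The first call is $\textsc{Split}(0,K+1,X_0,0,\Lambda)$, where $X_0$ contains all events of $H$.

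\begin{algorithm}[ht]
\caption{$\textsc{Split}(i^-,i^+,X,\varphi^-,\varphi^+)$.}\label{alg:split}
\begin{algorithmic}
\STATE If $i^+-i^-\le1$, return. Otherwise set $\tau\leftarrow\lfloor(i^-+i^+)/2\rfloor$
\STATE Apply Lemma~\ref{lem:single} to the subgraph induced by $X$, with $S=\{z_i\in X:i\ge\tau\}$ and with the undelivered parts of the requests that have $i^-<i_j\le\tau$ and $g_j\in X$
\STATE Record the deliveries, and set $\varphi\leftarrow\min(\max(\psi,\varphi^-),\varphi^+)$ on $X$
\STATE $\textsc{Split}\big(i^-,\tau,\{\nu\in X:\varphi(\nu)-\varphi^-(\nu)\ge\Delta\},\varphi^-,\varphi\big)$
\STATE $\textsc{Split}\big(\tau,i^+,\{\nu\in X:\varphi^+(\nu)-\varphi(\nu)\ge\Delta\},\varphi,\varphi^+\big)$
\end{algorithmic}
\end{algorithm}

A request is \emph{accepted} if it has been delivered in full at the end, and \emph{rejected} otherwise.

\begin{proposition}\label{prp:split}
For at most $N_z$ requests, Algorithm~\ref{alg:split} runs in time $N^{o(1)}\tO(N_z)$ and has the following properties.
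\begin{enumerate}
\item[(i)] Each accepted request is sent from $z_{i_j}$ to $g_j$ on walks of length at most $(k+4)\Delta$ that repeat no timed arc.
\item[(ii)] The total load is at most $2\gamma\eps^{-1}(\log K+1)\,d$.
\item[(iii)] Let $F'$ be an admissible flow in $H$, each of whose walks has length at most $k\Delta$ and leads from $z_{i_j}$ to $g_j$ for a rejected request $j$. Then $|F'|\le\frac{2}{\eps\gamma}\sum_j\rho_j$.
\end{enumerate}
\end{proposition}

\begin{proof}
Property (i) follows from Lemma~\ref{lem:single}(d) and $\lambda\le\hl$, after each flow path is extended backwards to $z_{i_j}$ by holdover arcs.

Fix an event $\nu$ and a depth of the recursion. By induction, the intervals $[\varphi^-(\nu),\varphi^+(\nu)]$ of the calls at this depth with $\nu\in X$ lie in $[0,\Lambda]$ and have disjoint interiors. Each has length at least $\Delta$. So every event, and hence every arc, occurs in at most $2/\eps$ calls per depth. Every request occurs in at most one call per depth, and there are at most $\log K+1$ depths. This proves (ii) and the time bound.

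For (iii), consider a walk $p$ of $F'$ and its rejected request $j$. It has at most $M$ timed arcs, so $\hl(p)\le(k+1)\Delta=\Lambda-3\Delta$, and none of its arcs was deleted. Follow the chain of calls with $i^-<i_j<i^+$. It ends in the call with $\tau=i_j$. We say that a call \emph{contains} $p$ if, for every prefix $p'$ of $p$ with last event $\nu$,
\begin{equation}\label{eq:inv}
\nu\in X,\qquad \varphi^-(\nu)\le\hl(p')+\Delta,\qquad \varphi^+(\nu)\ge\hl(p')+2\Delta .
\end{equation}
The first call contains $p$. Suppose that a call of the chain contains $p$, and that its dual lengths satisfy $y(p)\le\Delta$. There are two cases.

If $i_j>\tau$, then $z_{i_j}\in S$. Lemma~\ref{lem:single}(a) and (b) give $\psi(\nu)\le\hl(p')+\Delta$, and therefore
\[
\varphi(\nu)\le\max(\psi(\nu),\varphi^-(\nu))\le\hl(p')+\Delta\le\varphi^+(\nu)-\Delta .
\]
Thus the second recursive call contains $p$.

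If $i_j\le\tau$, then request $j$ takes part in the flow problem of the call. It is not completed there, since it is rejected, so $\psi(g_j)=\Lambda$. Applying Lemma~\ref{lem:single}(b) to the rest of $p$ gives
\[
\psi(\nu)\ge\Lambda-\big(\hl(p)-\hl(p')\big)-\Delta\ge\hl(p')+2\Delta .
\]
For the empty prefix this says that $\psi(z_{i_j})>0$. Hence $z_{i_j}\notin S$, and so $i_j<\tau$. Moreover,
\[
\varphi(\nu)\ge\min(\psi(\nu),\varphi^+(\nu))\ge\hl(p')+2\Delta\ge\varphi^-(\nu)+\Delta .
\]
Thus the first recursive call contains $p$.

In both cases the chain continues with a call that contains $p$. As the chain is finite, some call contains $p$ and has $y(p)>\Delta$. Charge $p$ to that call. Since $f(F')\le d$, the amount charged to a call is at most $\sum_ed_ey_e/\Delta$. By Lemma~\ref{lem:single}(c), this is at most $\Lambda/(\gamma\Delta)\le2/(\eps\gamma)$ times the amount that the call delivers. All calls together deliver at most $\sum_j\rho_j$.
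\end{proof}

Reversing time and all arcs gives the same statement for \emph{inbound} requests, which lead from an event $o_j$ to $z_{i_j}$. We call the requests considered so far \emph{outbound}.

\subsection{Choosing the times at the hub.}

We now let each commodity search for a time at which to pass the hub. The outcome is described by the following notion. Its third condition says that little short flow is available to the commodities that remain unfinished.

\begin{definition}\label{def:clear}
Let lengths $\lambda$, a threshold $\theta>0$, integer demands $r'\ge0$ and a family $\cR$ of routes be given. A flow $F$ on routes, with integer amounts $x(F)\le r'$, \emph{clears $\cR$ with congestion $\kappa$} if
\begin{enumerate}
\item[(C1)] $\lambda(F)\le(1+9\eps)\theta|F|$, $\ \sum_ef_e(F)\le2M|F|$, and $f_e(F)=0$ whenever $\lambda_e>(1+9\eps)\theta$;
\item[(C2)] $f(F)\le\kappa d$;
\item[(C3)] every admissible flow on routes in $\cR$ that have length at most $\theta$ and belong to commodities with $x_j(F)<r_j'$ has value at most $\eps(|F|+L)$.
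\end{enumerate}
\end{definition}

The error in (C3) is proportional to the amount that is routed, not to the demand. This is what allows us to add the errors of many hubs.

\begin{proposition}\label{prp:hub}
For any $\lambda$, $\theta$ and $r'$ with $\tO(1)$ bits per entry, a flow that clears $\cR_z$ with congestion $\tO(1)$ can be computed in time $N^{o(1)}\tO(N_z)$.
\end{proposition}

\begin{proof}
Only commodities with both ends in $H$ take part. Put $\Delta=\eps\theta$ and $x=0$. We run one phase for each $k=0,\dots,1/\eps$. At the start of a phase, every commodity gets the window $\{1,\dots,K\}$. A commodity is \emph{active} while its window is nonempty and $x_j<r'_j$. The phase repeats the following round until no commodity is active.

Each active commodity takes a median $\tau_j$ of its window and the amount $\rho_j=\min(r'_j-x_j,\,x_j+1)$. We apply Proposition~\ref{prp:split} twice: to the inbound requests from $o_j$ to $z_{\tau_j}$ with parameter $k$, and to the outbound requests from $z_{\tau_j}$ to $g_j$ with parameter $1/\eps+1-k$. Then we update as follows.
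\begin{itemize}
\item If both requests of $j$ are accepted, we join their walks at $z_{\tau_j}$, add them to $F$, and increase $x_j$ by $\rho_j$. Otherwise we discard the deliveries to $j$ in this round.
\item If the inbound request is rejected, we remove all $i\le\tau_j$ from the window.
\item If the outbound request is rejected, we remove all $i\ge\tau_j$ from the window.
\end{itemize}

In each round an active commodity finishes, doubles $x_j+1$, or loses at least half of its window. So a phase has at most $R=\lceil\log(1+\max_jr'_j)+\log K\rceil+2$ rounds, and Proposition~\ref{prp:split} is applied at most $4R/\eps$ times in all. We use $\gamma=8R/\eps^3$. The time bound and (C2) follow. Every route of $F$ has at most $2M$ timed arcs and length at most $(k+4)\Delta+(1/\eps+5-k)\Delta=(1+9\eps)\theta$, which gives (C1).

For (C3), let $p$ be a route of such an admissible flow, and let $j$ be its commodity. Cut $p$ at an event $z_i$ into a prefix $p_1$ and a suffix $p_2$, and let $k=\lceil\lambda(p_1)/\Delta\rceil$. Then $\lambda(p_1)\le k\Delta$ and $\lambda(p_2)\le(1/\eps+1-k)\Delta$. Since $j$ is unfinished, the index $i$ was removed from its window in phase $k$. If an inbound rejection removed it, then $i\le\tau_j$, and $p_1$ followed by waiting leads from $o_j$ to $z_{\tau_j}$. If an outbound rejection removed it, then $i\ge\tau_j$, and waiting followed by $p_2$ leads from $z_{\tau_j}$ to $g_j$. Assign this walk, with the amount of $p$, to the application of Proposition~\ref{prp:split} that made the rejection.

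The walks assigned to one application form a flow as in (iii), and its requests satisfy $\sum_j\rho_j\le|F|+L$. The total value is therefore at most
\[
\frac{4R}{\eps}\cdot\frac{2}{\eps\gamma}\,(|F|+L)=\eps(|F|+L).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:output}
The routes of $F$ are not listed one by one. We store $x(F)$, $f(F)$, the acyclic single-commodity flows, and the amount that each commodity uses in each of them. To draw a route of commodity $j$, choose a round, and then an inbound and an outbound flow of that round, with probabilities proportional to these amounts. Follow the first flow forwards from $o_j$ and the second backwards from $g_j$, choosing arcs (root arcs included) in proportion to their flow. The two paths are joined by waiting at the hub. Flows are returned in this form below.
\end{remark}

\section{The approximation scheme.}\label{sec:scheme}

It remains to let the hubs share the capacities and to reduce the congestion to $1+\eps$. We formulate this step for general families of routes, since it is used again in Section~\ref{sec:dense}.

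\subsection{From clearing flows to approximate solutions.}

\begin{proposition}\label{prp:scheme}
Suppose that for each of at most $2n$ families of routes we have a procedure that clears it with congestion $\kappa=\tO(1)$. There is an algorithm that calls each procedure $\tO(1)$ times and either returns an $\eps$-solution or fails. It does not fail if \eqref{eq:P} has an admissible solution $F^*$ whose routes all lie in these families. Its running time is $\tO(1)$ times the sum of $N$ and the time spent in the calls.
\end{proposition}

\begin{proof}
We may assume that $\kappa\ge12/\eps^2$. Multiply $d$, $r$, $Q$ and $B$ by $2nL/\eps$, so that a shortfall of $2nL$ in $|F|$ is allowed. Assume first that $F^*$ exists.

\emph{Step 1: a routing subroutine.} Let lengths $\lambda\le3U$ with $\lambda(F^*)\le1+\eps$ be given. We construct a flow $F$ with
\begin{equation}\label{eq:oracle}
|F|\ge Q-2nL,\qquad x(F)\le r,\qquad f(F)\le\tO(1)\,d,\qquad\lambda(F)\le1+O(\eps).
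\end{equation}
Start from $F=0$, and run stages $k=0,1,\dots$ with thresholds $\theta_k=(\eps/Q)(1+\eps)^k$. Let $q_k$ be the value of $Q-|F|$ before stage $k$, and stop when $q_k\le2nL$.

In stage $k$ we call each procedure once. Before a call, let $f'_e$ be the load added so far in this stage, and set the prices
\[
\pi_e=\frac{\theta_k}{2M}\Big(2^{\lfloor f'_e/(\kappa d_e)\rfloor}-1\Big).
\]
The call uses the lengths $\lambda+\pi$, the threshold $(1+\eps)\theta_k$ and the demands $r-x(F)$, and its flow is added to $F$. If $|F|$ would exceed $Q$, we scale the last flow so that $|F|=Q$, and stop.

We have $(1+9\eps)(1+\eps)\le1+11\eps\le2$. By (C1), an arc with $\pi_e>2\theta_k$ receives no more flow in this stage. So a stage adds a load of at most $\kappa(\log(4M+1)+2)d$.

\emph{Step 2: the progress of a stage.} Let $\Gamma(\theta)$ be the amount of $F^*$ on routes with $\lambda(p)>\theta$. We claim that
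\begin{equation}\label{eq:rec}
q_{k+1}\le\Gamma(\theta_k)+3\eps q_k .
\end{equation}
We may assume that $q_{k+1}>0$, so that all calls of the stage were completed. Let $\bar\pi$ be the prices at the end of the stage. Let every unit of load added to $e$ pay $\pi_e+\theta_k/(2M)$, at the price that holds during its call. By (C1), the total payment is at most $3\theta_kq_k$.

Suppose that $\bar\pi_e>0$. A call adds at most $\kappa d_e$ to the load of $e$. Hence the last $\kappa d_e$ units were added in calls in which the exponent in $\pi_e$ was at least its final value minus two. Each of these units paid at least $\bar\pi_e/4$. Consequently
\[
\bar\pi(F^*)\le\sum_ed_e\bar\pi_e\le\frac{12\theta_kq_k}{\kappa}\le\eps^2\theta_kq_k ,
\]
and $F^*$ has at most $\eps q_k$ on routes with $\bar\pi(p)>\eps\theta_k$.

The commodities that are complete after the stage have total demand at most $Q-q_{k+1}$. So $F^*$ has at least $q_{k+1}$ on the other commodities. Consider a route $p$ of one of these with $\lambda(p)\le\theta_k$ and $\bar\pi(p)\le\eps\theta_k$. Prices only increase, so $p$ had length at most $(1+\eps)\theta_k$ in the call for its family. Summing (C3) over the calls bounds the amount on such routes by $\eps(q_k+2nL)\le2\eps q_k$. This proves \eqref{eq:rec}.

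\emph{Step 3: the length of the flow.} After $\tO(1)$ stages we have $\theta_k\ge3MU$ and $\Gamma(\theta_k)=0$. From then on $q_k$ at least halves in each stage. So there are $\tO(1)$ stages, and the first three bounds in \eqref{eq:oracle} hold. By (C1) and summation by parts,
\[
\lambda(F)\le(1+11\eps)\sum_k\theta_k(q_k-q_{k+1})\le(1+11\eps)(\eps+\Sigma),\qquad\text{where}\quad\Sigma=\eps\sum_k\theta_kq_{k+1},
\]
and the sums run over the executed stages. For any route $p$, the sum of $\eps\theta_k$ over all $k$ with $\theta_k<\lambda(p)$ is at most $(1+\eps)\lambda(p)$. Therefore $\eps\sum_k\theta_k\Gamma(\theta_k)\le(1+\eps)^2$. Also $\eps\sum_k\theta_kq_k\le\eps^2+(1+\eps)\Sigma$. Inserting \eqref{eq:rec} yields
\[
\Sigma\le(1+\eps)^2+3\eps\big(\eps^2+(1+\eps)\Sigma\big).
\]
Hence $\Sigma\le1+O(\eps)$, which completes the proof of \eqref{eq:oracle}.

\emph{Step 4: averaging.} For a flow $F$, let $b(F)$ have the entries $b_e=f_e(F)/d_e$ for the timed arcs and $b_0=c(F)/B$. Given a probability vector $\mu$ on these indices, put
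\[
\lambda_e=\frac{\mu_e}{d_e}+(\mu_0+\eps)\frac{c_e}{B}.
\]
Then $\lambda\le3U$ and $\lambda(F)=\langle\mu,b(F)\rangle+\eps b_0(F)$. In particular $\lambda(F^*)\le1+\eps$. The flow from Step 1 thus has $\langle\mu,b(F)\rangle\le1+O(\eps)$ and $b_0(F)=O(1/\eps)$, so all entries of $b(F)$ are bounded by some $W=\tO(1)$.

Choose the vectors $\mu$ as in \eqref{eq:mwu}, for $I=\lceil W\eps^{-2}\ln(M+1)\rceil$ iterations. The average of the $I$ flows has $b\le1+O(\eps)$. Rounding the entries of $\mu$ down by a factor of at most $1+\eps$ changes only the constant, so $\tO(1)$ bits suffice for all numbers. Running the algorithm with $\eps$ divided by a suitable constant gives \eqref{eq:Peps}.

On an arbitrary input, the algorithm fails if the number of stages or an entry of $b$ exceeds the bound derived above, or if the average violates \eqref{eq:Peps}.
\end{proof}

\subsection{The main theorem.}

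\begin{theorem}\label{thm:main}
Consider problem \eqref{eq:P}, with free and unlimited storage at the nodes. Let $0<\eps<1$, and let an elimination forest of depth $D$ of the physical network be given. There is a deterministic algorithm that either computes an $\eps$-solution or correctly reports that \eqref{eq:P} is infeasible, in time
\[
N^{1+o(1)}\,D\,\poly(\eps^{-1}\log U),\qquad N=M+L+n .
\]
\end{theorem}

\begin{proof}
The $n$ families $\cR_z$ contain all routes, and Proposition~\ref{prp:hub} clears each of them. Apply Proposition~\ref{prp:scheme}, and report infeasibility if it fails. A node lies in $\cV_z$ for at most $D$ hubs $z$. Hence every event, arc and commodity is counted in at most $D$ of the numbers $N_z$, and $\sum_zN_z=O(ND)$. The subnetworks are built in time $\tO(ND)$ by walking up the forest.
\end{proof}

\begin{corollary}\label{cor:cases}
Up to a factor $N^{o(1)}\poly(\eps^{-1}\log U)$, the running time in Theorem~\ref{thm:main} is $Nn$ for every network, $N\sqrt n$ for planar networks, and $Nw$ if a tree decomposition of width $w\ge1$ is given.
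\end{corollary}

\subsection{Generalizations.}

The models in \cite{HRCK} allow storage to be forbidden, limited or costly. With unit transit times, the first bound of Corollary~\ref{cor:cases} survives in this setting.

\begin{corollary}
Consider a network with $n$ nodes, $m\ge n$ edges, unit transit times and horizon $T$, in which the holdover arcs have arbitrary capacities and costs, or are absent. For $L$ commodities with arbitrary origin and destination events, the conclusion of Theorem~\ref{thm:main} holds with running time $(mT+L)^{1+o(1)}\,n\poly(\eps^{-1}\log U)$.
\end{corollary}

\begin{proof}
Regard the time-expanded network as a physical network in which all times are zero. Each node then has one event, so there are no free holdover arcs. Every time layer separates the earlier layers from the later ones. Arrange the middle layer as a chain, and attach to its end the forests built recursively for the two sides. This gives $D\le n(\log(T+1)+1)$.
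\end{proof}

\begin{remark}
Theorem~\ref{thm:main} also covers a cost $\alpha_j$ per unit of flow and unit of time between the release of commodity $j$ and its arrival. Attach a new leaf to the destination of $j$, and move $g_j$ to this leaf. Add timed arcs into the leaf, of capacity $r_j$, at the deadline and at the earlier delays among $0$ and $\lfloor(1+\eps)^i\rfloor$, $i\ge0$. Each costs $\alpha_j$ times its delay. Rounding a delay up to such a value increases it by a factor of at most $1+\eps$. The depth grows by at most one, and $N$ grows by $\tO(L)$.
\end{remark}

\subsection{Limits of the result.}

The $k$-cycle hypothesis \cite{AHR} states that for every $\delta>0$ there is a $k$ such that cycles of length $k$ in directed graphs with $m$ edges cannot be detected in time $O(m^{2-\delta})$, even by a randomized algorithm. A standard reduction relates it to both the factor $D$ and the storage assumption.

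\begin{proposition}\label{prp:lower}
Assume the $k$-cycle hypothesis, and let $\eps=1/2$ and $0<\delta<1$. Even for polynomially bounded data, the task in Theorem~\ref{thm:main} cannot be performed for all $D$ in time $N^{1+o(1)}D^{1-\delta}$. If holdover arcs are absent and transit times are arbitrary, it cannot be performed in time $O(N^{2-\delta})$, even on a physical network with two nodes.
\end{proposition}

\begin{proof}
Following \cite{AYZ}, color the nodes of a given graph at random with $1,\dots,k$. A fixed $k$-cycle gets these colors in order with probability at least $k^{-k}$. Represent a node $v$ of color $i$ by the event $(v,i)$. Every edge from color $i<k$ to color $i+1$ becomes a timed arc. Every edge $(u,v)$ from color $k$ to color $1$ becomes a commodity from $(v,1)$ to $(u,k)$. Let $c=0$, and let all capacities, all demands, $Q$ and $B$ equal one.

If a correctly colored cycle exists, then \eqref{eq:P} is feasible. Otherwise no commodity has a route, and there is no $\eps$-solution. Since $N$ and $D$ are $O(m)$, the first claim follows. For the second, represent a node of color $i$ by an event at the physical node $i\bmod2$, using distinct times that increase with the color. Without holdover arcs the routes are the same as before.
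\end{proof}

\section{Dense networks.}\label{sec:dense}

In this section the times are $0,\dots,T$, every timed arc has transit time one, no two timed arcs are parallel, and all deadlines equal $T$. Release times are arbitrary, and storage is free and unlimited. After merging commodities with the same ends, $N=O(n^2T)$.

Routes with many timed arcs meet a small random set of hubs. For the other routes we use the fact, exploited in \cite[Section~4.3]{HRCK}, that sums over all routes of all commodities can be evaluated by a forward and a backward recursion of matrix products. Let $\omega$ be the exponent of matrix multiplication.

\begin{proposition}\label{prp:short}
In this setting, for $1\le h\le n$, the family of routes with at most $h$ timed arcs can be cleared with congestion $\tO(1)$ in time $\tO(h^3Tn^{\omega+o(1)})$. The procedure reports the amounts $x_j$ and upper bounds on the loads, and these bounds also satisfy (C1) and (C2).
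\end{proposition}

\begin{proof}
Put $\Delta=\eps\theta/h$, $A=(1/\eps+3)h$ and $\gamma=6/\eps^2$. Define \emph{labels} by $a_1=1$ and $a_{i+1}=\lfloor(1+\eps)a_i\rfloor+1$. Then $a_{i+1}-a_i\le a_i$, and only $\tO(1)$ labels are at most $A$. A timed arc $e$ gets a \emph{copy} $(e,a)$ for every label $a\le A$ with $\lambda_e\le a\Delta$. All copies are initially \emph{open}.

An \emph{itinerary} is a route together with a choice of copies of its timed arcs whose labels sum to at most $A$. Its length is at most $A\Delta=(1+3\eps)\theta$. It is open if all its copies are open. A commodity has at most $Z=(MA+1)^A$ itineraries.

Run rounds $s=0,1,\dots,\lceil\log(Z\max_jr'_j)\rceil$. In round $s$, every active commodity places the trial amount $2^s/Z$ on each of its open itineraries. We then close every copy $(e,a)$ whose trial load, summed over all rounds so far, exceeds $\gamma d_e$. The trial amounts of this round on itineraries that are still open are \emph{kept}. A commodity is active while its total kept amount $\sigma_j$ is less than $r'_j$. At the end we set $x_j=\min(r'_j,\lfloor\sigma_j\rfloor)$ and scale the kept flow of commodity $j$ down to the value $x_j$. This defines $F$.

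The kept load on a copy is at most $\gamma d_e$, which gives (C2). The trial amount of a commodity is at most one in round $0$. In each later round in which it is active, the trial amount is twice what it kept in the round before. Before its last active round it has kept less than $x_j+1$. Its total trial amount is therefore at most $2x_j+3$.

In particular, a nonzero scaling factor $x_j/\sigma_j$ lies in $[1/5,1]$. To compute loads we round it up to a multiple of $\eps/5$, which increases it by a factor of at most $1+\eps$ and keeps it at most one. The resulting upper bounds satisfy (C2). They also satisfy (C1), because $(1+\eps)(1+3\eps)\le1+9\eps$ and routes have at most $M$ timed arcs.

For (C3), let $\beta_e$ be the sum of the labels of the closed copies of $e$. A closed copy has trial load above $\gamma d_e$, so
\begin{equation}\label{eq:beta}
\sum_ed_e\beta_e\le\frac{A}{\gamma}\sum_j(2x_j+3)\le\frac{3A}{\gamma}(|F|+L)\le\eps h(|F|+L).
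\end{equation}
Let $p$ be a route with at most $h$ timed arcs and $\lambda(p)\le\theta$. For an arc $e$ of $p$, the least label $a$ with $\lambda_e\le a\Delta$ is at most $(1+\eps)\lambda_e/\Delta+1$. Skipping closed labels increases it by at most $\beta_e$. The labels obtained in this way sum to at most $h/\eps+2h+\beta(p)$. So if $\beta(p)\le h$, then $p$ carries an open itinerary at the end, and the last round would have completed its commodity. All routes in (C3) therefore have $\beta(p)>h$, and \eqref{eq:beta} bounds their total amount by $\eps(|F|+L)$.

It remains to carry out a round. We work with polynomials in $\xi$ modulo $\xi^{A+1}$, and write $[P]$ for the sum of the coefficients of $P$. Let $G_t$ be the $n\times n$ matrix with ones on the diagonal whose entry $(u,v)$, for $u\ne v$, is the sum of $\xi^a$ over the open copies of the arc from $(u,t-1)$ to $(v,t)$. Let $(Y_t)_{v'v}$ be the amount per itinerary of the commodity from $(v,t)$ to $(v',T)$. Define
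\[
\Phi_T=\mathrm{Id},\qquad\Phi_{t-1}=G_t\Phi_t,\qquad\Psi_0=Y_0,\qquad\Psi_t=\Psi_{t-1}G_t+Y_t .
\]
That commodity has $[(\Phi_t)_{vv'}]$ open itineraries. The load on an open copy with label $a$ of the arc from $(u,t-1)$ to $(v,t)$ is $[\xi^a(\Phi_t\Psi_{t-1})_{vu}]$. These formulas, evaluated before and after closing copies, give the trial loads and the kept amounts. A second pass over the rounds, with the rounded scaling factors included in $Y_t$, gives the reported loads.

A round takes $O(T)$ matrix products. After the common denominator is cleared, the entries have degree $\tO(h)$ and integer coefficients with $\tO(h)$ bits. Substituting a large power of two for $\xi$ turns each product into a product of integer matrices with $\tO(h^2)$ bits per entry, which takes time $\tO(h^2n^{\omega+o(1)})$. There are $\tO(h)$ rounds.
\end{proof}

The flow is represented by the scaling factors, the last active round of each commodity, and the rounds in which the copies were closed. Routes can be drawn from it by means of the counts in $\Phi_t$.

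\begin{theorem}\label{thm:dense}
Consider problem \eqref{eq:P} with free and unlimited storage, unit transit times, no parallel timed arcs and a common deadline $T$. A randomized algorithm either computes an $\eps$-solution or reports infeasibility, in time
\[
\big(T\,n^{(9+\omega)/4}\big)^{1+o(1)}\poly(\eps^{-1}\log U).
\]
A feasible instance is reported as infeasible with probability at most $1/N$.
\end{theorem}

\begin{proof}
Let $h=\lceil n^{(3-\omega)/4}\rceil$, and draw $\lceil(2n/h)\ln(N+1)\rceil$ hubs independently and uniformly. Use the family $\cR_z$ with $\cV_z=\cV$ for each distinct hub $z$, and the family of Proposition~\ref{prp:short}.

If \eqref{eq:P} is feasible, fix a solution $F^*$ with at most $N+1$ routes, none of which returns to a node. A route of $F^*$ with more than $h$ timed arcs visits more than $h$ nodes, so it misses all hubs with probability at most $(N+1)^{-2}$. With probability at least $1-1/N$, the families thus contain all routes of $F^*$.

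Now apply Proposition~\ref{prp:scheme}. Its proof uses a clearing flow only through its amounts and loads, so it remains valid when the loads are replaced by upper bounds that satisfy (C1) and (C2). By Propositions~\ref{prp:hub} and~\ref{prp:short}, the running time is $(nT)^{o(1)}\,\tO(Tn^3/h+h^3Tn^\omega)$.
\end{proof}

Since $\omega<2.372$ \cite{ADV}, the exponent of $n$ is less than $2.85$.

\section{Conclusion.}

With free storage and common costs, the size of the time-expanded network and the number of commodities can be added rather than multiplied in the running time of an approximation scheme. The remaining factor is governed by the separators of the physical network. The reason is that all flow through one node can be handled at about the cost of one commodity, regardless of its time windows.

These are worst-case results. The polynomial in $1/\eps$ has high degree, and we have not implemented the algorithms. We do not know whether the exponent in Theorem~\ref{thm:dense} can be lowered to $\omega$. It would also be useful to know whether Sinkhorn iterations can replace the exact flow computations in Algorithm~\ref{alg:split}.

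\end{document}
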